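# Minimizing a sum of linear ratios over the positive semidefinite cone: An elementary proof of the approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia, Wang and Wang showed that a sum of linear ratios with positive definite coefficient matrices can be minimized over the positive semidefinite cone by a fully polynomial time approximation scheme, provided that the numbers of ratios and of linear constraints are fixed. We give an elementary proof for rational data in the Turing model. It needs no complexity theorem for semidefinite programming, no duality and no quantifier elimination. The feasible set may be unbounded or have no interior point, and the matrix returned, whose entries are algebraic, is exactly feasible.

**Keywords:** Fractional programming; Semidefinite programming; FPTAS; Algebraic dependence

## 1. Introduction

This note concerns the problem

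$$
\text{(FSDP)}\quad v:=\inf\ g(X):=\sum_{i=1}^p\frac{\operatorname{tr}(A_iX)}{\operatorname{tr}(B_iX)} \tag{1}
$$

$$
\text{s.t.}\quad 0\ne X\in\Omega:=\{X\succeq0\mid \operatorname{tr}(C_jX)\le d_j,\ j=1,\dots,m\}, \tag{2}
$$

where all data are rational, the matrices have order $n$, and $A_i,B_i\succ0$. The zero matrix is excluded because $g$ is undefined there.

Diagonal data give the linear sum-of-ratios problem. For fixed $p$, Depetrini and Locatelli [4] obtained a Fully Polynomial Time Approximation Scheme (FPTAS) for that problem; see [10] for a more general framework. Xia, Wang and Wang [15] extended the algorithm of [4] and proved that (FSDP) has an FPTAS when $p+m$ is fixed. They applied this to the sum of two generalized Rayleigh quotients and to regularized total least squares. (Our copy of [15] ends before its Section 3. We take the theorem as announced in its introduction and add no hypothesis.)

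A geometric grid for the values of the ratios reduces (FSDP) in a few lines to semidefinite systems with $p+m$ linear inequalities. The difficulty lies in these systems. They may lack interior points, and they may be infeasible at distance zero from feasibility, so a numerical solver alone does not settle them. The standard tool, still used for this purpose in [14], is the theorem of Porkolab and Khachiyan [12], which decides them in polynomial time when the number of inequalities is fixed. It rests on Renegar's algorithms for the first-order theory of the reals [13]. The exact method of [8] relies on symbolic homotopy.

We keep the grid and replace this machinery by a dimension count. We minimize one strongly convex rational function of $p+m$ variables, depending on a parameter $\tau$, and let $\tau\to0$. Since $r$ rational functions of $r-1$ variables are algebraically dependent, each matrix entry along the resulting path satisfies a polynomial equation, which Gaussian elimination finds. This equation proves that the path converges, says how small $\tau$ must be, and identifies the limit exactly. Apart from linear algebra and calculus, we use only the ellipsoid method and a separation bound for the roots of a univariate polynomial.

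The ingredients have precedents. For the convergence of central paths to solutions of maximal rank, see [5,7]. Basu and Mohammad-Nezhad [1] bound the degree and convergence rate of the central path by real algebraic geometry. Quantitative algebraic dependence goes back to Perron [11]. Taking a lowest-order coefficient to survive a degenerate specialization is the device of Canny [2]. Chandrasekaran and Tamir [3] combined the ellipsoid method with bounds on algebraic numbers. We have not seen these ideas assembled into the argument below.

Section 2 solves homogeneous semidefinite systems with a fixed number of equations. Section 3 deduces the FPTAS, and Section 4 concludes.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|q\|_1$ is the sum of the absolute values of the coefficients of a polynomial $q$. A real algebraic number is represented by a nonzero integer polynomial and a rational interval containing that number and no other root. The two facts we import are the following.

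**(F1)** (Ellipsoid method [6, Section 4.3].) Let a compact convex set $G$ be given by a polynomial-time membership test for rational points, a rational ball contained in $G$, and a rational ball containing $G$. For rational $\eta>0$, one can find in polynomial time a rational point within distance $\eta$ of a point of $G$ whose last coordinate is within $\eta$ of its minimum over $G$.

**(F2)** (Mahler's bound [9], applied to the squarefree part.) Distinct complex roots of an integer polynomial $q$ of degree $\nu\ge1$ are more than $(\nu\|q\|_1)^{-\nu}$ apart.

## 2. Exact solution of homogeneous semidefinite systems

Fix $k$. For symmetric integer matrices $M_1,\dots,M_k$ of order $N$, let

$$
K:=\{Y\succeq0\mid \operatorname{tr}(M_lY)=0,\ l=1,\dots,k\}.
$$

Put $S(u):=I+\sum_l u_lM_l$. For $\tau>0$, define on $U:=\{u\in\mathbb R^k\mid S(u)\succ0\}$ the function

$$
\varphi_\tau(u):=\operatorname{tr}S(u)^{-1}+\tau\|u\|^2 .
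$$

Its partial derivatives are

$$
h_l(u,\tau):=2\tau u_l-\operatorname{tr}\bigl(M_lS(u)^{-2}\bigr),\qquad l=1,\dots,k. \tag{3}
$$

The trace of the inverse is convex on positive definite matrices, so $\nabla^2\varphi_\tau\succeq2\tau I$. Also, $\varphi_\tau$ tends to $+\infty$ at the boundary of $U$ and at infinity. Hence it has a unique minimizer $u_\tau$, which is continuous in $\tau$ by the implicit function theorem. Set

$$
Y_\tau:=S(u_\tau)^{-2}.
$$

Comparing $\varphi_\tau(u_\tau)$ with $\varphi_\tau(0)=N$ gives

$$
S(u_\tau)\succeq I/N,\qquad \|Y_\tau\|\le N^2,\qquad \tau\|u_\tau\|^2\le N. \tag{4}
$$

**Lemma 2.1.** *Given rationals $\tau,\rho\in(0,1]$, the entries of $Y_\tau$ can be approximated to within $\rho$ in time polynomial in the bit size of $M_1,\dots,M_k,\tau,\rho$.*

**Proof.** Let $\mu$ be one plus the sum of the absolute values of all entries of the $M_l$, so that $\|S(u)-S(u')\|\le\mu\|u-u'\|$. The compact convex set

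$$
G:=\{(u,w)\mid u\in U,\ \varphi_\tau(u)\le w\le 2N+3\}
$$

contains the ball of radius $1/(2\mu)$ about $(0,2N+2)$ and lies in the ball of radius $(4N+6)/\tau$ about the origin. Membership is decided by Gaussian elimination. Since $\varphi_\tau(u)-\varphi_\tau(u_\tau)\ge\tau\|u-u_\tau\|^2$, (F1) yields a rational $u$ with $\|u-u_\tau\|\le\eta+\sqrt{\eta/\tau}$. Choose $\eta$ so that this is at most $\rho/(6N^3\mu)$. By (4), $S(u)\succeq I/(2N)$ and

$$
\|S(u)^{-2}-Y_\tau\|\le3N\,\|S(u)^{-1}-S(u_\tau)^{-1}\|\le 6N^3\mu\|u-u_\tau\|\le\rho.\qquad\square
$$

The next lemma is the key step.

**Lemma 2.2.** *For each entry $z(\tau):=(Y_\tau)_{ab}$, one can compute in polynomial time a nonzero integer polynomial $P$ such that $P(\tau,z(\tau))=0$ for all $\tau>0$.*

**Proof.** Let $\zeta(u):=(S(u)^{-2})_{ab}$ and $r:=k+2$. Then $h_1,\dots,h_k,\tau,\zeta$ are $r$ rational functions of the $r-1$ variables $(u,\tau)$. By Cramer's rule they have the common denominator $\Delta:=(\det S(u))^2$, and $\Delta$ and all the numerators are integer polynomials of degree at most $D:=2N+2$.

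Let $E:=(rD)^{r-1}$, and form the $E^r$ monomials in these $r$ functions with every exponent less than $E$. After multiplication by $\Delta^{r(E-1)}$, they become polynomials in $(u,\tau)$ of degree at most $rD(E-1)$. Such polynomials form a space of dimension at most

$$
\bigl(rD(E-1)+1\bigr)^{r-1}<(rDE)^{r-1}=E^r .
$$

The monomials are therefore linearly dependent. That is, we have an identity

$$
\sum_{\alpha}h(u,\tau)^\alpha\,Q_\alpha\bigl(\tau,\zeta(u)\bigr)=0 \tag{5}
$$

with integer polynomials $Q_\alpha$, not all zero, where $h^\alpha=h_1^{\alpha_1}\cdots h_k^{\alpha_k}$. As $k$ is fixed, the determinant and adjugate of $S(u)$ can be expanded by interpolation, and the linear system for the coefficients in (5) has polynomial size. Gaussian elimination thus finds (5) in polynomial time.

Among the nonzero $Q_\alpha$, let $P$ be one for which $|\alpha|=\sum_l\alpha_l$ is smallest, say $|\alpha|=\kappa$. Fix $\tau>0$ and $c\in\mathbb R^k$. The map $u\mapsto h(u,\tau)$ vanishes at $u_\tau$ and has a nonsingular Jacobian there. So for small $\lambda>0$ the equation $h(u,\tau)=\lambda c$ has a solution $u$ that tends to $u_\tau$ as $\lambda\to0$. Substitute this solution into (5), divide by $\lambda^\kappa$, and let $\lambda\to0$:

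$$
\sum_{|\alpha|=\kappa}c^\alpha\,Q_\alpha(\tau,z(\tau))=0 .
$$

Since $c$ is arbitrary, every coefficient vanishes. In particular, $P(\tau,z(\tau))=0$. $\square$

**Theorem 2.3.** *For fixed $k$, one can compute in polynomial time a matrix $Y^*\in K$ with algebraic entries, together with the set of indices $a$ for which $Y^*_{aa}>0$. This set contains every $a$ such that $Y_{aa}>0$ for some $Y\in K$.*

**Proof.** We take $Y^*:=\lim_{\tau\to0}Y_\tau$. First we show that each entry $z(\tau)$ converges, and compute its limit.

Divide the polynomial $P$ of Lemma 2.2 by a power of $\tau$, so that $q(z):=P(0,z)$ is not the zero polynomial. Let $W:=\|P\|_1N^{2\deg P}$. By (4),

$$
|q(z(\tau))|=|P(0,z(\tau))-P(\tau,z(\tau))|\le\tau W\qquad(0<\tau\le1).
$$

Hence $q$ has degree $\nu\ge1$. Its leading coefficient is a nonzero integer, so $z(\tau)$ lies within $(\tau W)^{1/\nu}$ of a complex root of $q$. Put

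$$
\rho:=\tfrac14(\nu\|q\|_1)^{-\nu},\qquad \tau_0:=\rho^\nu/W .
$$

Both numbers have polynomial bit size. For $0<\tau\le\tau_0$, the point $z(\tau)$ is within $\rho$ of a root, and by (F2) distinct roots are more than $4\rho$ apart. By continuity it is always the same root $z^*$. Therefore $z(\tau)\to z^*$ and $|z(\tau_0)-z^*|\le\rho$.

Lemma 2.1 gives a rational $\tilde z$ within $\rho$ of $z(\tau_0)$. The interval $[\tilde z-2\rho,\tilde z+2\rho]$ contains $z^*$ and no other root of $q$, so we have represented $z^*$. Moreover, $z^*=0$ exactly when $q(0)=0$ and this interval contains $0$.

It remains to check the properties of $Y^*$. Clearly $Y^*\succeq0$. By (3) and (4),

$$
|\operatorname{tr}(M_lY_\tau)|=2\tau|(u_\tau)_l|\le2\sqrt{N\tau},
$$

so $Y^*\in K$. Finally, let $0\neq Y\in K$ and write $S=S(u_\tau)$. The positive semidefinite matrix $S^{1/2}YS^{1/2}$ has trace $\operatorname{tr}(SY)=\operatorname{tr}Y$, whence $Y\preceq(\operatorname{tr}Y)S^{-1}$. Consequently,

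$$
\Bigl(\frac{Y_{aa}}{\operatorname{tr}Y}\Bigr)^2\le\bigl((S^{-1})_{aa}\bigr)^2\le(S^{-2})_{aa}=(Y_\tau)_{aa}.
$$

Letting $\tau\to0$ shows that $Y_{aa}>0$ implies $Y^*_{aa}>0$. $\square$

## 3. The FPTAS for (FSDP)

We can now prove the theorem of [15].

**Theorem 3.1.** *Let $p+m$ be fixed. Given rational data for (FSDP) with $A_i,B_i\succ0$, and $\epsilon\in(0,1]$, one can either determine that $\Omega$ contains no nonzero matrix, or find $0\ne X\in\Omega$ with*

$$
g(X)\le(1+\epsilon)\,v,
$$

*in time polynomial in the input size and $1/\epsilon$. Each entry of $X$ is returned as a quotient of two real algebraic numbers.*

**Proof.** We may assume that the $C_j$ are symmetric, that the data are integers, and that $1/\epsilon$ is an integer. Let $\gamma$ be the largest of the traces of the $A_i$ and $B_i$. These matrices have determinant at least $1$, so their eigenvalues lie in $[\gamma^{1-n},\gamma]$. Every ratio in (1) therefore lies in $[\gamma^{-n},\gamma^n]$. Following the idea of [4], define

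$$
T:=\{\gamma^{-n}(1+\epsilon)^j\mid j=0,\dots,J\},\qquad J:=\lceil 2n\log_2\gamma\rceil/\epsilon .
$$

Since $(1+\epsilon)^{1/\epsilon}\ge2$, the largest element of $T$ is at least $\gamma^n$. For each $t\in T^p$, consider the system

$$
0\ne X\in\Omega,\qquad \operatorname{tr}((A_i-t_iB_i)X)\le0,\quad i=1,\dots,p. \tag{6}
$$

To solve (6), write its $k=p+m$ linear inequalities with integer coefficients as $\operatorname{tr}(H_lX)\le b_l$. Apply Theorem 2.3 to the block diagonal matrices

$$
M_l:=\operatorname{Diag}(H_l,\,-b_l,\,e_le_l^T),
$$

where $e_l$ is the $l$th unit vector of $\mathbb R^k$. Let $Z$ be the leading $n\times n$ block of $Y^*$, and let $s:=Y^*_{n+1,n+1}$.

If $s>0$ and $Z$ has a positive diagonal entry, then $X=Z/s$ solves (6). Conversely, if $X$ solves (6), then the block diagonal matrix formed by $X$, $1$ and the slacks $b_l-\operatorname{tr}(H_lX)$ belongs to $K$. By Theorem 2.3, $s>0$ and $Z$ has a positive diagonal entry. So one application of Theorem 2.3 decides (6) and, if (6) is solvable, solves it.

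Among the $t\in T^p$ for which (6) is solvable, choose $\bar t$ with the smallest coordinate sum, and return its solution $X$. If there is no such $t$, report infeasibility. There are $(J+1)^p$ systems, each of size polynomial in the input size and $1/\epsilon$, so the running time is as claimed.

For correctness, take any $0\ne X'\in\Omega$ and round each of its ratios up to the nearest element of $T$. This gives a vector $t$ for which $X'$ solves (6). Hence $\bar t$ exists, and

$$
g(X)\le\sum_i\bar t_i\le\sum_it_i\le(1+\epsilon)\,g(X').
$$

Taking the infimum over $X'$ completes the proof. $\square$

**Remark 3.2.** Algebraic output cannot be avoided if $X$ is to be exactly feasible. For $n=4$, impose

$$
X_{11}=1,\quad X_{22}=2,\quad X_{34}=2,\quad X_{33}=X_{12},\quad X_{44}=2X_{12}.
$$

These equations have positive semidefinite solutions. The two diagonal $2\times2$ blocks force $X_{12}\le\sqrt2$ and $X_{12}\ge\sqrt2$, so no solution is rational.

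## 4. Conclusions

For fixed $p+m$, the FPTAS for (FSDP) follows from a geometric grid, a convex minimization in $p+m$ variables, and a linear dependence among polynomials. The argument also reproves the polynomial-time feasibility test of [12] for a fixed number of constraints, and produces an exact solution along with it.

The gain is in simplicity rather than speed. The linear system in Lemma 2.2 has $N^{O(k^2)}$ unknowns, whereas the exponent in [12] is linear in $k$. It would be interesting to obtain a linear exponent by an equally elementary count.
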